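# Bilinear controllability of the flow map for the KdV equation and for long ion-acoustic waves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the real nonlinear KdV equation on the torus with the conservative bilinear control $\partial_x(h\psi)$, where $h=u_1(t)\cos x+u_2(t)\sin x$. For $s\ge2$ and every $T>0$, we prove that its time-$T$ flow maps approximate, uniformly on compact sets, every continuous map of $H^s(\mathbb T)$ that fixes zero and preserves the mean. Both conditions are necessary. If the control is instead a real potential spanning the Fourier modes of order at most two, the condition on the mean disappears. The proof accelerates the dispersion by controls travelling against the group velocity, and then uses two high Fourier modes of the solution to carry out a feedback. We deduce a corresponding result for the cold-ion Euler–Poisson system with one scalar control, for smooth, zero-mean, right-moving waves in the small-amplitude long-wave regime.

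## 1. Introduction

We consider two bilinear control systems for the real Korteweg–de Vries equation on $\mathbb T=\mathbb R/2\pi\mathbb Z$:

$$\partial_t\psi+\partial_x^3\psi+\psi\partial_x\psi+\partial_x\big((u_1(t)\cos x+u_2(t)\sin x)\psi\big)=0,\tag{KdV-D}$$

$$\partial_t\psi+\partial_x^3\psi+\psi\partial_x\psi=(u(t)\cdot Q)\psi,\qquad Q=(1,\cos x,\sin x,\cos2x,\sin2x).\tag{KdV-P}$$

Control terms of both kinds were derived formally by Buffe, Duca and Parada [BDP, Appendix A]. The first describes a drift current imposed on ion-acoustic waves in a plasma. The second describes a bottom of adjustable permeability under shallow water.

Additive control of the periodic KdV equation is well developed. Russell and Zhang [RZ] and Laurent, Rosier and Zhang [LRZ] obtained exact controllability with localized forces. Chen [Che] and Mondal [Mo] obtained global approximate controllability with finitely many Fourier modes. With bilinear controls, Muñoz [Mu] controlled solitons on the line in large time. The main theorem of [BDP] gives small-time approximate controllability on $L^2$ spheres for the *linear* KdV–Schrödinger equation with the *imaginary* potential $i(u\cdot Q)$. Real controls are left open there. For nonlinear Schrödinger equations, the phase control of Duca and Nersesyan [DN] and the transport method of Beauchard and Pozzoli [BP] have recently led to small-time global results [N1, N2]; see also [BDR].

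These results steer a given state to a given target, with a control that depends on the initial state. We ask what one control can do to many initial states at once. For ordinary differential equations, this is the ensemble control problem studied by Agrachev and Sarychev [AS20, AS22] and by Ruiz-Balet and Zuazua [RBZ]. We determine the closure of the set of flow maps for both systems above.

Let $H^s=H^s(\mathbb T;\mathbb R)$, with norm $\|\cdot\|_s$. We write $[\psi]$ for the mean of $\psi$, and $R_t(\psi_0,u)$ for the solution at time $t$.

**Theorem 1.1 (Control of the flow map by a drift).** *Let $s\ge2$, and let $F:H^s\to H^s$ be continuous, with $F(0)=0$ and $[F(\psi)]=[\psi]$ for all $\psi$. For every $T,\varepsilon>0$ and every compact set $K\subset H^s$, there is a control $u\in C^\infty([0,T];\mathbb R^2)$ such that the solutions of* (KdV-D) *satisfy*
$$\sup_{\psi_0\in K}\|R_T(\psi_0,u)-F(\psi_0)\|_s<\varepsilon.\tag{1.1}$$

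**Theorem 1.2 (Control of the flow map by a real potential).** *Let $s\ge2$, and let $F:H^s\to H^s$ be continuous, with $F(0)=0$. For every $T,\varepsilon>0$ and every compact set $K\subset H^s$, there is $u\in C^\infty([0,T];\mathbb R^5)$ such that the solutions of* (KdV-P) *satisfy (1.1).*

In both theorems, the control may be chosen piecewise constant instead. The conditions on $F$ are necessary, because every flow map satisfies them.

**Remark 1.1.** Let $\psi_0^1,\dots,\psi_0^r$ be distinct nonzero states and $\psi_1^1,\dots,\psi_1^r$ arbitrary targets, with $[\psi_0^j]=[\psi_1^j]$ in the case of (KdV-D). Taking $F(\psi)=\psi+\sum_j\chi_j(\psi)(\psi_1^j-\psi_0^j)$, with suitable cut-offs $\chi_j$, we see that one control steers every $\psi_0^j$ close to $\psi_1^j$. The case $r=1$ is small-time global approximate controllability. Likewise, one control brings any compact set avoiding zero close to a single target, provided for (KdV-D) that all the means agree.

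**Remark 1.2.** The nonlinearity is essential, even for $r=1$. Without it, (KdV-D) conserves $\sum_{k\ge1}|\hat\psi_k|^2/k$ on states of zero mean.

Theorem 1.1 carries over to the plasma model of [BDP] with cold ions. Write the ion density, velocity, electric potential and drift coefficient as $1+\delta\eta$, $\delta U$, $\delta\Phi$ and $\delta h$. Multiply the physical space variable by $\delta^{1/2}$ and the physical time by $\delta^{3/2}/2$. In the laboratory frame, and with one fixed control profile, the system on $\mathbb T$ is

$$\begin{cases}\frac\delta2\partial_t\eta+\partial_x\big((1+\delta\eta+\delta h)U\big)=0,\qquad h=v(t)\cos x,\\ \frac\delta2\partial_tU+\delta U\partial_xU+\partial_x\Phi=0,\\ \eta=\delta^{-1}(e^{\delta\Phi}-1)-\delta\partial_x^2\Phi.\end{cases}\tag{EP}$$

Let $H_0^s$ be the subspace of $H^s$ of functions with zero mean.

**Theorem 1.3 (Long ion-acoustic waves with one control).** *Let $s\ge4$ be an integer, let $F:H_0^s\to H_0^s$ be continuous with $F(0)=0$, and let $T,R,\varepsilon>0$. For all small $\delta>0$, there is a smooth scalar control $v$, bounded uniformly in $\delta$, with the following property. For every $\psi_0\in H_0^{s+2}$ with $\|\psi_0\|_{s+2}\le R$, the solution of* (EP) *with $U(0)=\Phi(0)=\psi_0/2$ exists on $[0,T]$, and*
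$$\|2Z(T,\cdot+2T/\delta)-F(\psi_0)\|_s<\varepsilon\qquad\text{for }Z=\eta,\ U,\ \Phi.$$

### The saturation method for flow maps

Saturation arguments [AS05, DN, BP, BDP] conjugate the free dynamics by the action of large controls and pass to a limit. In [BDP], these conjugations are unitary. Ours are not: they produce a second-order term whose coefficient changes sign, so the usual energy estimate fails.

We overcome this by using the sign of the group velocity $-3\xi^2$. A control travelling rapidly to the right never moves together with a wave packet, and this yields a weighted energy estimate that is uniform in the speed. As a consequence, the whole Airy group can be realized in arbitrarily small time.

Resonant averaging then gives all unitary maps of finitely many normalized Fourier modes, and one three-wave interaction. All these maps are symplectic, whereas $F$ need not even be injective. The last step uses the fact that high modes are uniformly small on a compact set. We write a function of the low modes into two high modes, and let them act back on the low modes.

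## 2. Preliminaries

We fix $s\ge2$. Convergence of maps always means uniform convergence on compact subsets of $H^s$. We denote by $\Pi_N$ the projection on the frequencies $|k|\le N$, and by $\mathcal H_N$ the real trigonometric polynomials of degree at most $N$. We set
$$L=-\partial_x^3,\qquad B(\psi)=-\psi\partial_x\psi,\qquad X_h\psi=-\partial_x(h\psi).$$
The flow of a vector field $Y$, linear or not, is written $e^{tY}$.

### 2.1. Well-posedness

We call an equation *well posed* if, for all $r\ge2$ and on every time interval considered, each datum in $H^r$ has a unique solution in $C_tH^r$, depending continuously on the datum.

**Theorem 2.1.** *Let $h,V\in L^\infty(0,T;\mathcal H_2)$, and let $\alpha,\beta\in\mathbb R$ with $\alpha\ne0$ or $\beta=0$. The equation*
$$\partial_t\psi=\alpha L\psi+\beta B(\psi)+X_h\psi+V\psi\tag{2.1}$$
*is well posed. For $k\ge2$, its smooth solutions satisfy*
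$$\frac d{dt}\|\psi\|_k^2\le C(1+\|\psi\|_2)\|\psi\|_k^2,\qquad\frac d{dt}\|\psi-\tilde\psi\|_0^2\le C(1+\|\psi\|_2+\|\tilde\psi\|_2)\|\psi-\tilde\psi\|_0^2,\tag{2.2}$$
*where $C$ depends only on $k$ and on bounds for $\beta,h,V$.*

*Proof.* The operator $L$ is skew-adjoint on each $H^k$, so (2.2) is the usual commutator estimate for a transport equation. The argument of Bona and Smith [BS] gives local well-posedness, with continuation as long as $\|\psi\|_2$ is bounded. If $\beta=0$, the equation is linear and its solutions are global.

Otherwise we rescale to $\alpha=\beta=1$. The identity $\frac d{dt}\int\psi^2=\int(2V-h_x)\psi^2$ bounds the $L^2$ norm. The free equation conserves
$$E=\int\psi_{xx}^2-\tfrac53\psi\psi_x^2+\tfrac5{36}\psi^4.$$
By interpolation and the $L^2$ bound, the last two terms are $O(1+\|\psi\|_2^{5/4})$. After integration by parts, the derivative of $E$ along $X_h\psi+V\psi$ is $O(1+\|\psi\|_2^2)$. Grönwall's lemma bounds $\|\psi\|_2$. ∎

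### 2.2. Limits of flows

Fix an integer $s_1\ge s+1$. A sequence of well-posed equations $\partial_t\psi=G_n(t,\psi)$ is *stable* if (2.2) holds for $k\in\{2,s_1\}$, with $C$ independent of $n$. In this definition, the norms on the left of (2.2) may be replaced by uniformly equivalent norms depending on $n$ and $t$.

The proof of the next lemma uses the frequency-envelope form of the Bona–Smith argument; compare [ABITZ].

**Lemma 2.1.** *Let $G_n(t,\cdot)$ and $G(t,\cdot)$ be sums of a linear and a quadratic map, bounded from $H^2$ to $H^{-1}$ uniformly in $n$ and $t\in[0,T]$. Assume that $(G_n)$ is stable, that $G$ is well posed, and that*
$$\int_0^t\big(G_n(t',\psi)-G(t',\psi)\big)\,dt'\to0\quad\text{in }H^{-1}$$
*for all $t\in[0,T]$ and $\psi\in H^2$. Then the flows of $G_n$ converge to the flow of $G$.*

*Proof.* Let $\psi_{0,n}\to\psi_0$ in $H^s$. It suffices to show that the corresponding solutions satisfy $\psi_n\to\psi$ in $C([0,T];H^s)$.

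Put $\varrho=1+\sup_t\|\psi(t)\|_2$. By stability, there is $\tau>0$ such that solutions starting at any time in the $H^2$ ball of radius $\varrho$ stay uniformly bounded in $H^2$ during a time $\tau$. By iteration, it is enough to work on $[0,\tau]$.

Let $\psi_n^j$ be the solution with datum $\Pi_{2^j}\psi_{0,n}$. Stability gives
$$\|\psi_n-\psi_n^j\|_0\lesssim\|(1-\Pi_{2^j})\psi_{0,n}\|_0,\qquad\|\psi_n^j\|_{s_1}\lesssim\|\Pi_{2^j}\psi_{0,n}\|_{s_1}.$$
With $\Delta_0=\Pi_1$ and $\Delta_j=\Pi_{2^j}-\Pi_{2^{j-1}}$, it follows that
$$2^{js}\|\Delta_j\psi_n(t)\|_0\lesssim\sum_i2^{-|i-j|}2^{is}\|\Delta_i\psi_{0,n}\|_0.$$
The right side converges in $\ell^2_j$ as $n\to\infty$. Hence all the $\psi_n(t)$ lie in one compact subset of $H^s$. Since $\partial_t\psi_n$ is bounded in $H^{-1}$, the sequence is relatively compact in $C([0,\tau];H^s)$.

Approximating a limit point by step functions of time, we can pass to the limit in the integral equation. By uniqueness, the limit point is $\psi$. ∎

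### 2.3. Reachable maps

Fix one of the two control systems. The following definition is a version, uniform on compact sets, of a notion from [BP].

**Definition 2.1.** For $T\ge0$, let $\mathcal A_T$ be the set of continuous maps $F:H^s\to H^s$ with the following property. For every compact $K$ and every $\varepsilon>0$, there are $\tau\le T+\varepsilon$ and a bounded control $u$ such that $\sup_K\|R_\tau(\cdot,u)-F\|_s<\varepsilon$. The maps in $\mathcal A_0$ are called *STAR* (small-time approximately reachable).

**Lemma 2.2.** *If $F_1\in\mathcal A_{T_1}$ and $F_2\in\mathcal A_{T_2}$, then $F_2\circ F_1\in\mathcal A_{T_1+T_2}$. If $F_n\in\mathcal A_{T_n}$, $T_n\to T$ and $F_n\to F$, then $F\in\mathcal A_T$.*

*Proof.* First approximate $F_2$ on the compact set $F_1(K)$ by a flow map. This flow map is continuous, so the approximation survives a small uniform perturbation of its argument. Then approximate $F_1$ on $K$ to that accuracy and concatenate the controls. The second assertion follows from the definition. ∎

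**Lemma 2.3.** *For $\theta\in[0,1]$, let*
$$Y_\theta=\sigma_\theta^{-1}\circ(\alpha_\theta L+\beta_\theta B+X_{h_\theta})\circ\sigma_\theta,$$
*where the parameters are bounded and as in Theorem 2.1, and $\sigma_\theta$ is a Fourier multiplier on $H^s$ of modulus one. Assume that $\theta\mapsto Y_\theta(\psi)\in H^{-1}$ is piecewise continuous for $\psi\in H^2$, and that $Y=\int_0^1Y_\theta\,d\theta$ is well posed. If $\tau$ is a step function and $e^{tY_\theta}\in\mathcal A_{t\tau(\theta)}$ for all $t>0$, then $e^Y\in\mathcal A_{\int\tau}$.*

*Proof.* Follow $Y_{1/n},\dots,Y_{n/n}$ for a time $n^{-2}$ each, and repeat this $n$ times. The resulting sequence is stable by (2.2), since $\sigma_\theta$ is an isometry of every $H^k$. Riemann sums give the convergence hypothesis of Lemma 2.1, and Lemma 2.2 concludes. ∎

In particular, the lemma applies to finite sums of such fields, and the times add.

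## 3. Bilinear control of the dispersion

### 3.1. Saturation limit

Let $b,b_0,b_1,b_2,e_0,e_1$ be smooth real functions of $(\tau,x)\in\mathbb T^2$, with $b$ and $b_2$ trigonometric polynomials. Let $\nu_c\in[0,1]$ tend to $\nu$ as $c\to\infty$. We consider
$$v_t+bv_{xxx}+b_2v_{xx}+b_1v_x+b_0v+\nu_c(e_1vv_x+e_0v^2)=0,\tag{3.1}$$
where the coefficients are evaluated at $(ct,x)$. The *averaged equation* is obtained by averaging the coefficients in $\tau$ and replacing $\nu_c$ by $\nu$.

The proof below uses a pseudodifferential weight in the spirit of Doi [Do]. What we need is uniformity in $c$.

**Proposition 3.1.** *Assume that (3.1) and its averaged equation are well posed. Suppose that, for each integer $j\ge0$, there is a smooth positive function $\mathfrak m_j$ on $\mathbb T^2\times[0,1]$ such that, for every $c\ge1$,*
$$\mu(t,x,\xi)=\mathfrak m_j(ct,x,\theta),\qquad\theta=\frac{\xi^2}{c+\xi^2},$$
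*solves*
$$\mu_t+b_x\xi^3\mu_\xi-3b\xi^2\mu_x+2d_j\xi^2\mu=0,\qquad d_j=b_2+(j-\tfrac32)b_x.\tag{3.2}$$
*Then, as $c\to\infty$, the flow of (3.1) converges to that of the averaged equation.*

*Proof.* By Lemma 2.1, we only have to prove stability for large $c$. All constants below are independent of $c$ and $t$.

**Step 1. Symbolic calculus.** The Weyl quantization on $\mathbb T$ is defined by
$$\operatorname{Op}(e^{inx}\phi(\xi))e^{ikx}=\phi(k+n/2)e^{i(k+n)x}.$$
This operator has norm at most $\sup|\phi|$ on $L^2$. Real symbols give symmetric operators, and
$$\operatorname{Op}(e^{inx}\phi)\operatorname{Op}(e^{ilx}\chi)=\operatorname{Op}\big(e^{i(n+l)x}\phi(\xi+l/2)\chi(\xi-n/2)\big).\tag{3.3}$$
Write $\mu=\sum_ne^{inx}\mu_n(\xi)$. For all $p,r\in\mathbb N$,
$$|\mu_n^{(p)}(\xi)|\lesssim\langle n\rangle^{-r}(c+\xi^2)^{-p/2}.\tag{3.4}$$
The same bounds hold for $\mu^{\pm1/2}$. Thus $M=\operatorname{Op}(\mu)$ is uniformly bounded, and (3.3) gives
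$$\operatorname{Op}(\mu^{1/2})^2=M+O(c^{-1/2}),\qquad\operatorname{Op}(\mu^{-1/2})\operatorname{Op}(\mu^{1/2})=1+O(c^{-1/2}).$$
Hence $\langle Mw,w\rangle$ is uniformly equivalent to $\|w\|_0^2$ for large $c$.

Put $A=\operatorname{Op}(b\xi^3)$ and $D=\operatorname{Op}(d_j\xi^2)$. We claim that, in operator norm on $L^2$,
$$i[M,A]=\operatorname{Op}(b_x\xi^3\mu_\xi-3b\xi^2\mu_x)+O(1),\qquad MD+DM=\operatorname{Op}(2d_j\xi^2\mu)+O(1),\tag{3.5}$$
$$\|[M,f\partial_x]\|\lesssim\|f\|_2.\tag{3.6}$$

To see this, set $\gamma_p(\lambda)=\mu_n(\xi+\lambda l/2)(\xi-\lambda n/2)^p$. By (3.3), the commutator and the anticommutator of $\operatorname{Op}(e^{inx}\mu_n)$ with $\operatorname{Op}(e^{ilx}\xi^p)$ have the symbols $e^{i(n+l)x}(\gamma_p(1)\mp\gamma_p(-1))$. For bounded $l$ and $|\lambda|\le1$, (3.4) gives $|\gamma_p^{(p)}(\lambda)|\lesssim\langle n\rangle^{-2}$. Therefore
$$\gamma_3(1)-\gamma_3(-1)=2\gamma_3'(0)+O(\langle n\rangle^{-2}),\qquad\gamma_2(1)+\gamma_2(-1)=2\gamma_2(0)+O(\langle n\rangle^{-2}).$$
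Summing over $n$ and the finitely many $l$ proves (3.5).

The operator $[\operatorname{Op}(e^{inx}\mu_n),e^{ilx}\partial_x]$ sends $e^{ikx}$ to
$$i\big(k\mu_n(k+l+n/2)-(k+n)\mu_n(k+n/2)\big)e^{i(k+n+l)x}.$$
By (3.4), both $\mu_n$ and $(\xi\mu_n)'$ are $O(\langle n\rangle^{-3})$, so this coefficient is $O(\langle l\rangle\langle n\rangle^{-2})$ for all $l$. Since $\sum_l\langle l\rangle|\hat f_l|\lesssim\|f\|_2$, we obtain (3.6).

**Step 2. Energy estimate.** Let $v$ be a smooth solution, and let $w=\partial_x^jv$ with $j\le k$. Modulo real differential operators of order one, $iA=-b\partial_x^3-\frac32b_x\partial_x^2$ and $D=-d_j\partial_x^2$. Leibniz's rule and the usual product estimates give
$$w_t=iAw+Dw+fw_x+r,$$
where $f$ is real, $\|f\|_2\lesssim1+\|v\|_2$ and $\|r\|_0\lesssim(1+\|v\|_2)\|v\|_k$. Consequently,
$$\frac d{dt}\langle Mw,w\rangle=\big\langle\big(M_t+i[M,A]+MD+DM+[M,f\partial_x]-f_xM\big)w,w\big\rangle+2\operatorname{Re}\langle Mr,w\rangle.$$
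By (3.2) and (3.5), the sum of the first four operators is uniformly bounded. With (3.6), the right side is $O((1+\|v\|_2)\|v\|_k^2)$. Summing over $j\le k$ gives the first stability estimate.

The difference $w=v-\tilde v$ of two solutions satisfies an equation of the same form with $j=0$. In this case $\|f\|_2\lesssim1+\|v\|_2$ and $\|r\|_0\lesssim(1+\|v\|_2+\|\tilde v\|_2)\|w\|_0$. This gives the second estimate. ∎

### 3.2. Möbius maps

If $P$ is the time-one flow of $-h\partial_x$ on $\mathbb T$, then $e^{X_h}\psi=P'\cdot(\psi\circ P)$. The fields $h\partial_x$ with $h\in\mathcal H_1$ form the Lie algebra of the Möbius group $PSL_2(\mathbb R)$.

**Proposition 3.2.** *For both control systems, $e^{X_h}$ is STAR for every $h\in\mathcal H_1$. For* (KdV-P), *multiplication by $e^V$ is STAR for every $V\in\mathcal H_2$.*

*Proof.* Apply a constant control $u/\tau$ during a time $\tau\to0$. After rescaling time, Lemma 2.1 shows that $e^V$ is STAR for (KdV-P). It also shows that $e^{X_h}$ is STAR for (KdV-D) when $h\in\operatorname{span}\{\cos x,\sin x\}$.

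The fields $\cos x\,\partial_x$ and $\sin x\,\partial_x$ generate the Lie algebra of the connected group $PSL_2(\mathbb R)$. Every Möbius map is therefore a finite composition of their flows. This settles (KdV-D).

For (KdV-P), let $f\in\mathcal H_1$ be positive. Write $f=\frac32|\zeta_1+\zeta_2e^{ix}|^2$ with $\zeta_1,\zeta_2\in\mathbb C$, and set
$$\varphi=\varphi_1+\varphi_2,\qquad\varphi_l(\tau,x)=\operatorname{Re}\frac{\zeta_le^{i(lx-\tau)}}{il}.$$
We apply the potential $u\cdot Q=c\varphi_\tau(ct,x)-f'/2$ and put $\psi=c^{-1}e^{\varphi(ct,x)}v$. Then
$$v_t+(\partial_x+\varphi_x)^3v+\tfrac12f'v+c^{-1}e^\varphi v(v_x+\varphi_xv)=0.\tag{3.7}$$
The changes of unknown at times $0$ and $t$ are STAR, so the time-$t$ flow of (3.7) belongs to $\mathcal A_t$.

Equation (3.7) has the form (3.1), with $b=1$ and $d_j=3\varphi_x$. Since $\partial_t\varphi_l(ct,x)=-(c/l)\partial_x\varphi_l(ct,x)$, equation (3.2) is solved by
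$$\mu=\exp\sum_{l=1}^2\frac{6l\xi^2}{c+3l\xi^2}\varphi_l=\exp\sum_{l=1}^2\frac{6l\theta}{1-\theta+3l\theta}\varphi_l.$$
The denominators are positive because both waves travel to the right.

We have
$$(\partial_x+\varphi_x)^3=\partial_x^3+3\varphi_x\partial_x^2+3(\varphi_{xx}+\varphi_x^2)\partial_x+\varphi_{xxx}+3\varphi_x\varphi_{xx}+\varphi_x^3.$$
The terms that are odd in $\varphi$ have zero average in $\tau$, and the average of $3\varphi_x^2$ is $f$. The averaged equation is thus $v_t=Lv+X_fv$. By Proposition 3.1, $e^{t(L+X_f)}\in\mathcal A_t$. Replacing $f$ by $f/t$ and letting $t\to0$ shows that $e^{X_f}$ is STAR.

To change the sign, we use an observation of [BDP]: the flow of a positive vector field on $\mathbb T$ is periodic in time. Hence $e^{tX_f}$ is STAR for all real $t$. Every $h\in\mathcal H_1$ is a difference of two positive elements of $\mathcal H_1$, and Lemma 2.3 concludes. ∎

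From now on, all statements apply to both systems unless one is specified.

### 3.3. Acceleration of the Airy group

**Theorem 3.1 (Small-time control of the Airy group).** *For every $\alpha\in\mathbb R$, the map $e^{\alpha L}$ is STAR.*

*Proof.* Fix $\rho>0$, and let $P$ be the Möbius map given by $\tan(P(x)/2)=e^{-\rho}\tan(x/2)$. Set
$$a=\cosh\rho+\sinh\rho\cos x,\qquad g=\cosh\rho-\sinh\rho\cos x.$$
Then $P'=1/a=g\circ P$. The operator $W\psi=P'\cdot(\psi\circ P)$ satisfies $\psi\circ P=aW\psi$ and $W\partial_x\psi=\partial_x(aW\psi)$.

By Proposition 3.2 and Lemma 2.3, the time-$t$ flow of
$$\psi_t=L\psi+B(\psi)+c\,\partial_x(g\psi)$$
belongs to $\mathcal A_t$. The function $w=W\psi$ solves
$$w_t+(\partial_x\circ a)^3w+\tfrac12\partial_x(a^2w^2)=cw_x.$$
Put $b=a^3$ and $q=a(aa')'$. Expanding the cube, we find that $v(t,x)=w(t,x-ct)$ solves
$$v_t+\partial_x^2(bv_x)+\partial_x(qv)+\tfrac12\partial_x(a^2v^2)=0,\tag{3.8}$$
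with coefficients evaluated at $x-ct$. Since $W^{\pm1}$ and the translations are STAR, the time-$t$ flow of (3.8) belongs to $\mathcal A_t$.

Equation (3.8) has the form (3.1), with $d_j=(j+\frac12)b_x$. For $\theta\in[0,1]$, let $\kappa$ be the positive root of
$$\theta\kappa^3+(1-\theta)\kappa=\theta b+1-\theta.$$
This root is simple, so it is smooth in $(\tau,x,\theta)$. For $\theta=\xi^2/(c+\xi^2)$, the function $\zeta=\xi\kappa$ satisfies
$$\zeta^3+c\zeta=b\xi^3+c\xi.$$
Hence $b_x\xi^3\zeta_\xi=(3b\xi^2+c)\zeta_x$, that is,
$$b_x\xi^3\kappa_\xi-(3b\xi^2+c)\kappa_x+b_x\xi^2\kappa=0.$$
Since $\kappa_t=-c\kappa_x$, the weight $\mu=\kappa^{2j+1}$ solves (3.2).

The averaged equation is $v_t=[a^3]Lv+[a^2]B(v)-[q]v_x$. Its last term is removed by a translation, so Proposition 3.1 gives
$$e^{t([a^3]L+[a^2]B)}\in\mathcal A_t.$$
Here $[a^2]=\cosh^2\rho+\frac12\sinh^2\rho$ and $[a^3]=\cosh^3\rho+\frac32\cosh\rho\sinh^2\rho$.

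For $\alpha>0$, take $t=\alpha/[a^3]$ and let $\rho\to\infty$. Both $t$ and $t[a^2]$ tend to zero, so $e^{\alpha L}$ is STAR by Lemmas 2.1 and 2.2. The identity $e^{2\pi L}=1$ gives the other values of $\alpha$. ∎

## 4. Control of flow maps

We use the coordinates
$$m=[\psi],\qquad z_k=\hat\psi_k/\sqrt k\quad(k\ge1).$$
A real function $H(m,z)$ generates the Hamiltonian flow $\phi_H^t$ of
$$\dot m=0,\qquad\dot z_k=-i\,\partial H/\partial\bar z_k.$$
Let $E_d=\mathbb R\times\mathbb C^d$, with coordinates $(m,z_1,\dots,z_d)$. Maps of $E_d$ are extended to $H^s$ by the identity on the other modes.

### 4.1. A small-time generation of unitary maps

With Theorem 3.1, the resonant averaging used in large-time quantum control [Cha] can be performed in small time.

**Proposition 4.1.** *The following maps are STAR: the elements of $U(d)$ acting on $(z_1,\dots,z_d)$; the shears $z_j\mapsto z_j+\zeta m$ with $\zeta\in\mathbb C$; and the Fourier multipliers of modulus one that fix $m$.*

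*Proof.* The integers $\omega_k=(k+1)^3-k^3$, $k\ge0$, are distinct. Fix $j\ge0$ and $\zeta\in\mathbb C$. For $t\in[0,2\pi]$, let
$$h_t=2\operatorname{Re}(\zeta e^{i(x+\omega_jt)}),\qquad Y_t=e^{-tL}X_{h_t}e^{tL}.$$
The flow of each $Y_t$ is STAR. For $k\ge1$,
$$\widehat{(Y_t\psi)}_k=-ik\big(\zeta e^{it(\omega_j-\omega_{k-1})}\hat\psi_{k-1}+\bar\zeta e^{it(\omega_k-\omega_j)}\hat\psi_{k+1}\big).$$
By Lemma 2.3, the average of $Y_t$ over $[0,2\pi]$ has a STAR flow.

For $j=0$, this average is $\dot z_1=-i\zeta m$. For $j\ge1$, it is
$$\dot z_{j+1}=-i\zeta'z_j,\qquad\dot z_j=-i\bar\zeta'z_{j+1},\qquad\zeta'=\sqrt{j(j+1)}\,\zeta.$$
The other coordinates are constant. These last fields, for $1\le j<d$, generate $\mathfrak{su}(d)$, so every element of $SU(d)$ is STAR.

Given $S\in U(d)$ and $n>d$, also multiply $z_n$ by $(\det S)^{-1}$. This gives an element of $SU(n)$, which converges to $S$ as $n\to\infty$. The other shears follow by permuting the modes. Each multiplier is the limit of its truncations, which lie in $U(d)$. ∎

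### 4.2. A three-wave interaction

Let $\mathcal T=\operatorname{Re}(z_1z_2\bar z_3)$. Its flow is complete, since it conserves $|z_1|^2+|z_2|^2+2|z_3|^2$.

**Proposition 4.2.** *For every $t\in\mathbb R$, the map $\phi_{\mathcal T}^t$ is STAR.*

*Proof.* The field $B$ is the sum of $-m\partial_x$ and the Hamiltonian field of
$$\tfrac16[(\psi-m)^3]=\sum_{k,l\ge1}\sqrt{kl(k+l)}\operatorname{Re}(z_kz_l\bar z_{k+l}).$$
Fix $n\ge4$. For signs $\epsilon_1,\epsilon_2,\epsilon_3$, let $\sigma$ multiply $z_n,z_{2n},z_{3n}$ by $\epsilon_1,\epsilon_2,\epsilon_1\epsilon_2$ respectively, and all other $z_k$ by $\epsilon_3$. A monomial of the sum is invariant under all eight maps $\sigma$ only if $\{k,l\}=\{n,2n\}$. Every other monomial has zero average.

It follows that
$$Y=-L+\frac18\sum_\sigma\sigma\circ(L+B)\circ\sigma$$
is the sum of $-m\partial_x$ and the Hamiltonian field of $2\sqrt6\,n^{3/2}\operatorname{Re}(z_nz_{2n}\bar z_{3n})$. These two fields commute. Lemma 2.3 gives $e^{\tau Y}\in\mathcal A_\tau$ for $\tau>0$.

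For $t>0$, take $\tau_n=t/(2\sqrt6\,n^{3/2})$. Conjugate by the permutation $\pi_n$ that exchanges the indices $j$ and $jn$ for $j=1,2,3$. We obtain
$$D_n\circ\phi_{\mathcal T}^t\in\mathcal A_{\tau_n},\qquad D_n:z_k\mapsto e^{-im\tau_n\pi_n(k)}z_k.$$
For fixed $k$, we have $\tau_n\pi_n(k)\le\tau_n\max(k,3n)\to0$. Thus $D_n$ converges to the identity, and $\phi_{\mathcal T}^t$ is STAR. Conjugation by $z_1\mapsto-z_1$ reverses the sign of $t$. ∎

### 4.3. Lie properties

For $d\ge3$, let $\mathcal G_d$ be the group of diffeomorphisms of $E_d$ generated by $U(d)$, the shears and the maps $\phi_{\mathcal T}^t$. Its elements are STAR, preserve $m$, and are symplectic in $z$. Let $\mathcal L_d$ be the closed span in $C^\infty(E_d)$ of the functions $\mathcal T\circ g$, $g\in\mathcal G_d$.

The flow of $\mathcal T\circ g$ is $g^{-1}\phi_{\mathcal T}^tg\in\mathcal G_d$. This has two consequences.

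First, $\mathcal L_d$ is a Lie algebra for the Poisson bracket. Indeed, it is invariant under composition with $\mathcal G_d$. Differentiating $H\circ\phi^t_{\mathcal T\circ g}$ at $t=0$ gives $\{H,\mathcal T\circ g\}\in\mathcal L_d$ for $H\in\mathcal L_d$, and we conclude by linearity and continuity.

Second, the Lie–Trotter formula and continuous dependence for ordinary differential equations give the following property.

**(A)** *If $H\in\mathcal L_d$ and $\phi_H^1$ is defined on a compact set, then on that set $\phi_H^1$ is a uniform limit of elements of $\mathcal G_d$.*

Generating polynomial Hamiltonians from linear maps and one nonlinear interaction is an idea used by Lloyd and Braunstein [LB]. We need the following version. Let $1\le N<n$ and $d=n+1$, and write
$$w=(m,z_1,\dots,z_N),\qquad|w|^2=m^2+\sum_{j\le N}|z_j|^2,\qquad y=(y_1,y_2)=(z_n,z_{n+1}).$$

**Lemma 4.1.** *The space $\mathcal L_d$ contains $(|w|^2-N|y_2|^2)\operatorname{Im}y_1$. It also contains $p(w)I(y)$ for every real polynomial $p$ on $E_N$ with $p(0)=0$ and every traceless Hermitian form $I$ on $\mathbb C^2$.*

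*Proof.* Let $i,j,k$ be distinct and $\zeta\in\mathbb C$. By invariance under $U(d)$, the space $\mathcal L_d$ contains
$$\operatorname{Re}(\zeta z_iz_j\bar z_k)+\operatorname{Re}(\zeta z_iz_k\bar z_j)=2\operatorname{Re}(\zeta z_i)\operatorname{Re}(z_j\bar z_k).$$
Acting by $U(2)$ on $(z_j,z_k)$ gives $\operatorname{Re}(\zeta z_i)I(z_j,z_k)\in\mathcal L_d$ for every traceless Hermitian $I$. In particular, $(|z_j|^2-|y_2|^2)\operatorname{Im}y_1\in\mathcal L_d$ for $j\le N$.

Composing $\operatorname{Re}(z_1)I(y)$ with the shear $z_1\mapsto z_1+m$, and subtracting, gives $mI(y)\in\mathcal L_d$. Doing the same with $m\operatorname{Im}(y_1\bar y_2)$ and $y_2\mapsto y_2+m$ gives $m^2\operatorname{Im}y_1\in\mathcal L_d$. This proves the first assertion.

We now know that $\lambda(w)I(y)\in\mathcal L_d$ for every real linear form $\lambda$ on $E_N$. Moreover,
$$\{\lambda^kI,\lambda I'\}=\lambda^{k+1}\{I,I'\}.$$
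The traceless Hermitian forms make up a Lie algebra isomorphic to $\mathfrak{su}(2)$, which is spanned by its brackets. By induction, $\lambda^kI\in\mathcal L_d$ for all $k\ge1$. The powers $\lambda^k$ span the polynomials vanishing at zero. ∎

### 4.4. Feedback through two high modes

The construction below resembles von Neumann's model of measurement, in which a system is weakly coupled to a pointer. Here the pointer is a pair of high Fourier modes.

**Proposition 4.3.** *Let $g:E_N\to\mathbb R$ be continuous with $g(0)=0$, and let $\mathbf e\in\{0\}\times\mathbb C^N$. Then the map $w\mapsto w+g(w)\mathbf e$ is STAR.*

*Proof.* **Step 1.** It suffices to treat $g=|w|^4\sin(2p(w))$, where $p$ is a polynomial with $p(0)=0$. Indeed, by approximation we may assume that $g$ has compact support in $E_N\setminus\{0\}$. Choose $\Lambda>\sup|g|/|w|^4$, approximate $\frac12\arcsin\big(g/(\Lambda|w|^4)\big)$ locally uniformly by such polynomials, and absorb $\Lambda$ into $\mathbf e$.

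**Step 2.** Fix a compact set $K\subset H^s$. By compactness,
$$n^{s+1/2}\sup_K(|z_n|+|z_{n+1}|)\to0.$$
We can therefore choose $r=r_n>0$ such that
$$n^{s+1/2}r\to0,\qquad\sup_K|y|=o(r).\tag{4.1}$$
Let $\lambda$ be the real linear form in $(z_1,\dots,z_N)$ whose Hamiltonian field is $\mathbf e$. By Lemma 4.1, the functions
$$H_1=2r(|w|^2-N|y_2|^2)\operatorname{Im}y_1,\qquad H_2=2p(w)\operatorname{Im}(\bar y_1y_2),\qquad H_3=2r^{-2}\lambda(w)\operatorname{Re}(y_1\bar y_2)$$
belong to $\mathcal L_{n+1}$. Each is a product of two factors depending on disjoint sets of variables, so both factors are conserved by its flow. We apply the three time-one flows in order. All errors below are uniform on $K$ as $n\to\infty$.

The flow of $H_1$ adds $r(|w|^2-N|y_2|^2)$ to $y_1$. It rotates $z_1,\dots,z_N$ and $y_2$ by angles $o(r^2)$. Thus $w$ changes by $o(1)$, and $y$ becomes $r|w|^2(1,0)+o(r)$.

The flow of $H_2$ satisfies $\dot y_1=-p(w)y_2$ and $\dot y_2=p(w)y_1$. It moves $w$ along the flow of $p$ for a time $O(r^2)$, so it is defined up to time one when $n$ is large. Again $w$ changes by $o(1)$, and now
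$$y=r|w|^2(\cos p(w),\sin p(w))+o(r).$$

The flow of $H_3$ preserves $|y|$, and it adds to $w$ the vector
$$2r^{-2}\operatorname{Re}(y_1\bar y_2)\,\mathbf e=|w|^4\sin(2p(w))\,\mathbf e+o(1).$$

The total change of $y$ is $O(r)$. Its $H^s$ norm is $O(n^{s+1/2}r)$, which tends to zero by (4.1). No other mode moves. Hence $\phi^1_{H_3}\circ\phi^1_{H_2}\circ\phi^1_{H_1}$ converges uniformly on $K$ to the required map. For each fixed large $n$, property (A) shows that this composition is a uniform limit on $K$ of STAR maps. ∎

We can now prove the two main theorems.

*Proof of Theorems 1.1 and 1.2.* **Step 1.** Let $F$ be continuous and mean-preserving, with $F(0)=0$. Proposition 4.3, applied in $E_{2N}$, allows us to replace any real coordinate other than $m$ by any continuous function on $E_{2N}$ that vanishes at zero. One real coordinate at a time, we perform three operations:

1. Replace $(z_{N+1},\dots,z_{2N})$ by the first $N$ $z$-coordinates of $F(\Pi_N\psi)$.
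2. Replace $(z_1,\dots,z_N)$ by $(z_{N+1},\dots,z_{2N})$.
3. Replace $(z_{N+1},\dots,z_{2N})$ by zero.

The result is the STAR map $\psi\mapsto\Pi_NF(\Pi_N\psi)+(1-\Pi_{2N})\psi$. It converges to $F$ as $N\to\infty$, so $F$ is STAR for both systems.

**Step 2.** Consider (KdV-P), and assume only that $F$ is continuous with $F(0)=0$. The map $S\psi=e^{\cos x}\psi$ is STAR, and the linear forms $[\psi]$ and $[S\psi]$ are independent. There is therefore a bounded operator $J$ such that $\psi\mapsto([\psi],[S\psi],J\psi)$ is an isomorphism from $H^s$ onto $\mathbb R^2\times H^s$.

Let $F_1(\psi)$ be the preimage of $([\psi],[F(\psi)],\psi)$, and set
$$F_2(\chi)=F(JS^{-1}\chi)-[F(JS^{-1}\chi)]+[\chi].$$
Step 1 applies to $F_1$ and $F_2$, and $F=F_2\circ S\circ F_1$. Hence $F$ is STAR.

**Step 3.** Let $F$ be as in either theorem. The map $e^{-T(L+B)}\circ F$ satisfies the same hypotheses, so it is STAR. Approximate it on $K$ in a small time $\tau$, and then apply the zero control during a time $T-\tau$. Joint continuity of the free flow gives (1.1) for a bounded control.

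Finally, approximate this control boundedly and almost everywhere by smooth, or by piecewise constant, controls. By Lemma 2.1, the strict inequality (1.1) persists. ∎

## Appendix A. The Euler–Poisson system

Without control, the KdV limit of the Euler–Poisson system was justified by Guo and Pu [GP] and by Lannes, Linares and Saut [LLS]. We use an energy estimate of the same kind, together with the filtering method of Schochet [Sc]. One scalar control suffices because a standing wave is the sum of two travelling waves, and only one of them acts on the right-moving solution in the limit.

*Proof of Theorem 1.3.* **Step 1. The control.** Extend $F$ to $H^s$ by $\psi\mapsto[\psi]+F(\psi-[\psi])$. The admissible data form a compact subset $K$ of $H^s$. Let $u$ be a smooth control given by Theorem 1.1 with accuracy $\varepsilon/2$. Put $\vartheta=2t/\delta$ and
$$v(t)=2u_1(t)\cos\vartheta-2u_2(t)\sin\vartheta.$$
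Then
$$h(t,x)=h_+(t,x-\vartheta)+h_-(t,x+\vartheta),\qquad h_\pm=u_1\cos x\pm u_2\sin x.$$

Consider any sequence $\delta\to0$, with data in $K$ converging in $H^s$ to some $\psi_0$. Let $\psi(t)=R_t(\psi_0,u)$ be the solution of (KdV-D). By compactness of $K$, it suffices to prove that the solutions of (EP) eventually exist on $[0,T]$, and that $2Z(t,\cdot+\vartheta)\to\psi(t)$ in $C([0,T];H^s)$ for $Z=\eta,U,\Phi$.

**Step 2. Uniform estimates.** For fixed $\delta$ and positive density, the Poisson equation determines $\Phi\in H^{s+2}$ from $\eta\in H^s$. The other two equations are transport equations with velocity $2U$, and their sources are locally Lipschitz in $(\eta,U)\in H^s\times H^{s+1}$. The standard iteration gives a local solution. It persists while its norm is bounded and the density stays away from zero.

Set
$$\mathcal N_j=\|U\|_j+\|\Phi\|_j+\sqrt\delta\,\|\Phi\|_{j+1},\qquad\rho=1+\delta\eta+\delta h,\qquad\mathcal M=e^{\delta\Phi}-\delta\partial_x^2.$$
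Let $T_\delta\le T$ be the largest time up to which the solution exists and $\mathcal N_s\le1+\sup_t\|\psi(t)\|_s$. On this interval,
$$\|\eta\|_{s-1}\lesssim1,\qquad\|\eta\|_s\lesssim\mathcal N_{s+1}.$$

A Neumann series around $1-\delta\partial_x^2$ shows that $\mathcal M^{-1}$ is uniformly bounded on $H^j$ for $0\le j\le s$. Its norm from $H^{s-1}$ to $H^s$ is $O(\delta^{-1/2})$. Since
$$\delta\mathcal M\Phi_t=\delta\eta_t=-2\rho U_x-2\delta U(\eta+h)_x,$$
we obtain
$$\|\delta\Phi_t\|_s\lesssim1+\mathcal N_{s+1},\qquad\|\delta\Phi_t\|_{L^\infty}+\|\rho_t\|_{L^\infty}\lesssim1.$$

Let $j\le s+1$, $f=\partial_x^j\Phi$ and $g=\partial_x^jU$. Differentiating (EP) and using $\eta_x=\mathcal M\Phi_x$ gives
$$\begin{aligned}\tfrac12\mathcal Mf_t+\delta^{-1}\rho g_x+U\mathcal Mf_x-(j+1)\delta U_xf_{xx}&=r_1,\\ \tfrac12g_t+\delta^{-1}f_x+Ug_x&=r_2.\end{aligned}$$
The preceding bounds and the product estimates give $\|r_1\|_0+\|r_2\|_0\lesssim1+\mathcal N_{s+1}$. In particular, $[\partial_x^j,e^{\delta\Phi}]\Phi_t$ is controlled by the bounds on $\delta\Phi_t$. The products $\partial_x^iU\,\partial_x^{j+1-i}\eta$ with $2\le i\le j$ are controlled by $\|U_{xx}\|_{L^\infty}\|\eta\|_s+\|U\|_{s+1}\|\eta_x\|_{L^\infty}$.

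Multiply the first equation by $f$ and the second by $\rho g$, and integrate. The singular terms add up to
$$\delta^{-1}\int\rho\,(fg)_x=-\int(\eta+h)_xfg.$$
The third-order term is
$$-\delta\int Uff_{xxx}=-\delta\int\big(U_{xx}ff_x+\tfrac32U_xf_x^2\big).$$
Each remaining term needs at most one integration by parts. Hence the energy
$$\mathcal E=\sum_{j\le s+1}\int\rho(\partial_x^jU)^2+e^{\delta\Phi}(\partial_x^j\Phi)^2+\delta(\partial_x^{j+1}\Phi)^2,$$
which is equivalent to $\mathcal N_{s+1}^2$, satisfies $\mathcal E'\lesssim1+\mathcal E$. As usual, the computation is justified by regularizing the data. Thus $\mathcal N_{s+1}\lesssim1$ on $[0,T_\delta]$. It follows that $\|\eta-\Phi\|_s\lesssim\sqrt\delta$ and $\|\eta-\Phi\|_3\lesssim\delta$.

**Step 3. The limit.** The Poisson equation now gives $\Phi=\eta+\delta(\eta_{xx}-\eta^2/2)+O(\delta^2)$ in $H^1$. With errors in $L^2$, the functions $p=\eta+U$ and $q=\eta-U$ therefore satisfy
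$$p_t+\tfrac2\delta p_x+\partial_x(\mathcal P+\mathcal Q)=O(\delta),\qquad q_t-\tfrac2\delta q_x+\partial_x(\mathcal P-\mathcal Q)=O(\delta),$$
where
$$\mathcal P=\tfrac12(p^2-q^2)+h(p-q),\qquad\mathcal Q=(p+q)_{xx}-pq.$$

The profiles $p(t,\cdot+\vartheta)$ and $q(t,\cdot-\vartheta)$ have time derivatives bounded in $L^2$. They are bounded in $H^{s+1}$ up to an error $O(\sqrt\delta)$ in $H^s$. Extend them as constants in time after $T_\delta$. Along a subsequence, $T_\delta\to T_*$ and the profiles converge in $C([0,T];H^s)$ to limits $p_*,q_*$. We have $p_*(0)=\psi_0$ and $q_*(0)=0$. Both limits have zero mean, since (EP) conserves $[\eta]$ and $[U]$.

For continuous functions $f_1,f_2$, the product $f_1(t,x)f_2(t,x\pm2\vartheta)$ converges in distributions to $f_1[f_2]$. As $p_*$, $q_*$ and $h_\pm$ have zero mean, products of waves moving in opposite directions disappear in the limit. In each frame, terms involving only waves of the opposite direction converge to functions of $t$, which are annihilated by $\partial_x$. On $[0,T_*]$ we obtain
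$$\partial_tp_*+\partial_x\big(\partial_x^2p_*+\tfrac12p_*^2+h_+p_*\big)=0,\qquad\partial_tq_*-\partial_x\big(\partial_x^2q_*+\tfrac12q_*^2+h_-q_*\big)=0.$$
By Theorem 2.1, $p_*=\psi$ and $q_*=0$ on this interval.

In particular, $\mathcal N_s(T_\delta)\to\|\psi(T_*)\|_s$, which is strictly below the bound defining $T_\delta$. Thus $T_\delta=T$ for small $\delta$. Since $2\eta=p+q$, $2U=p-q$ and $\Phi-\eta\to0$ in $H^s$, the convergence required in Step 1 follows. ∎
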